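# Quantile regression for heteroscedastic longitudinal data with many individuals: a sharp condition for asymptotic normality under asymmetric Laplace errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximum likelihood estimator in the quantile mixed model of Alcaraz, Durrieu and Poterie. This model has correlated Gaussian random intercepts, asymmetric Laplace errors and one scale parameter per individual. Their asymptotic normality theorem keeps the number $n$ of individuals fixed. We allow any $n$ and any numbers of measurements $n_i$ such that $\sum_i n_i^{-\alpha}\to0$ for some $\alpha<9/2$. We assume that the model is correctly specified, that the scales range over a compact interval, that the precision matrix of the random effects has bounded absolute row sums, and that the design has small leverage. In this setting, all standardized linear contrasts of the estimator are asymptotically standard normal if and only if $\sum_i n_i^{-4}\to0$. With $m$ measurements per individual, this condition is $n=o(m^4)$. The obstruction is a bias of order $n_i^{-5/2}$ in the scales, whose constant we compute. When $n\to\infty$ and $\sum_i n_i^{-4}$ is bounded, the result extends to joint estimation of the random-effect variance over a compact interval.

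**Keywords:** Asymmetric Laplace Distribution, Linear Quantile Mixed Models, Incidental Parameters, Higher-Order Bias, Dobrushin Comparison

## 1 Introduction

This article asks how many individuals a heteroscedastic quantile mixed model can contain before the usual normal approximation to its maximum likelihood estimator fails. Every individual brings its own scale parameter, so this is an incidental parameter problem (Neyman and Scott (1948)). The question matters in practice: the data analyzed by Alcaraz, Durrieu and Poterie (2024) contain 43 species, each measured between 9 and 70 times.

Regression quantiles (Koenker and Bassett (1978)) of order $\tau\in(0,1)$ minimize a sum of losses

$$\rho(x)=x\psi(x),\qquad \psi(x)=\tau-\mathbb 1_{x<0}.$$

Koenker (2004) adapted them to longitudinal data. Geraci and Bottai (2007, 2014) combined the associated asymmetric Laplace likelihood with random effects. Weidenhammer (2017) studied the asymptotics of this model with a common scale.

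Alcaraz et al. (2024) introduced individual scales and correlated random effects. Their Theorem 1 states that, for fixed $n$, the estimator of the scales and regression coefficients is asymptotically normal at the rate $\sqrt N$, where $N=\sum_i n_i$. It assumes that certain conditional expectations are independent. We show that this assumption cannot hold, and that the rate $\sqrt N$ fails for an intercept.

We prove a limit theorem for the same estimator without that assumption, for fixed or growing $n$. The model is taken to be correctly specified. The scales lie in a compact interval, the precision matrix has bounded absolute row sums, the leverage is small, and $\sum_i n_i^{-\alpha}\to0$ for some $\alpha<9/2$. Under these conditions every linear contrast is asymptotically normal around an explicit center. The centering can be dropped for all contrasts exactly when $\sum_i n_i^{-4}\to0$. When $n\to\infty$ and this sum is bounded, we also treat joint estimation of the random-effect variance, which Alcaraz et al. (2024, Section 5) leave open.

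Several other results are close to ours. Nava and Sigrist (2026) justify Laplace approximations to the asymmetric Laplace marginal likelihood. Jiang, Wand and Bhaskaran (2022), Lyu and Welsh (2022) and Gao, Mo and Lyu (2026) treat smooth mixed models with independent clusters and a parameter of fixed dimension. The separation of within-individual and between-individual information used below appears in their work. For smooth models with independent strata and one nuisance parameter per stratum, Sartori (2003) obtains the sufficient condition $n=o(m^3)$ for the modified profile likelihood.

For quantile regression with fixed effects, Kato, Galvao and Montes-Rojas (2012) and Galvao, Gu and Volgushev (2020) need conditions that imply $n/m\to0$. Chiang and Wu (2026) and Arellano, Higgins and Weidner (2026) reach $n=o(m^3)$ with a bias correction. These papers concern the slopes of a different estimator and allow general error distributions, so their results neither contain ours nor follow from it. We know of no earlier limit theorem for a quantile mixed model with a growing number of scale parameters.

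Section 2 gives the model, the theorems and their proofs, which rest on four lemmas. Section 3 discusses the scope of the results. The lemmas are proved in the supplementary material.

## 2 Model and estimation

### 2.1 The heteroscedastic linear quantile mixed model

For $1\le i\le n$ and $1\le j\le n_i$, we observe

$$Y_{ij}=X_{ij}^t\beta+\nu_i+\epsilon_{ij}. \tag{1}$$

The covariates $X_{ij}\in\mathbb R^p$ are deterministic. The vector $\nu$ has distribution $\mathcal N(0,\phi\Sigma)$, where $\Sigma$ is known and positive definite. The errors are independent of each other and of $\nu$, and $\epsilon_{ij}$ has density

$$\frac{h}{\sigma_i}\exp\{-\rho(x)/\sigma_i\},\qquad h=\tau(1-\tau).$$

True values carry the superscript $0$. Up to a constant, the log-likelihood is

$$\ell=\log\int_{\mathbb R^n}\phi^{-n/2}\prod_i\sigma_i^{-n_i}\exp\Big\{-\sum_{i,j}\frac{\rho(Y_{ij}-X_{ij}^t\beta-v_i)}{\sigma_i}-\frac{v^t\Sigma^{-1}v}{2\phi}\Big\}dv. \tag{2}$$

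As in Alcaraz et al. (2024), we first take $\phi=\phi^0$ to be known. The estimator $\hat\theta=(\hat\sigma,\hat\beta)$ is any measurable global maximizer of $\ell$ over a set $\Theta$.

Put $\Omega=(\phi^0\Sigma)^{-1}$, $\bar X_i=n_i^{-1}\sum_jX_{ij}$ and $U_{ij}=X_{ij}-\bar X_i$. Let $\bar X$ be the matrix with rows $\bar X_i^t$, and let $z_i^t$ be the $i$-th row of $\Omega\bar X$. Define

$$W=h\sum_{i,j}\frac{U_{ij}U_{ij}^t}{(\sigma_i^0)^2},\qquad J=W+\bar X^t\Omega\bar X,\qquad B=\operatorname{diag}\Big(\frac{n_1}{(\sigma_1^0)^2},\dots,\frac{n_n}{(\sigma_n^0)^2},J\Big).$$

### 2.2 Theoretical results

Limits are taken as $N\to\infty$, with $p$, $\tau$ and $\phi^0$ fixed. The other quantities in the model may depend on $N$. We make four assumptions.

**A1.** For some fixed $\alpha\in(0,9/2)$, we have $\sum_in_i^{-\alpha}\to0$.

**A2.** $\Theta=\mathcal K^n\times\mathbb R^p$, where $\mathcal K\subset(0,\infty)$ is a fixed compact interval. All $\sigma_i^0$ lie in a fixed compact subset of the interior of $\mathcal K$.

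**A3.** For some constant $\omega$, we have $\max_i\sum_k|\Omega_{ik}|\le\omega$.

**A4.** $J$ is invertible, $n\max_{i,j}U_{ij}^tJ^{-1}U_{ij}\to0$, and $n\max_in_i^{-2}z_i^tJ^{-1}z_i\to0$.

Assumption (A1) places no bound on the ratios $n_i/n_k$. For fixed $n$ it says only that $\min_i n_i\to\infty$.

Assumption (A3) is automatic for a fixed $\Sigma$. It also covers taxonomic covariance matrices of the kind used by Alcaraz et al. (2024). These are sums of $\lambda_0I_n$, with $\lambda_0>0$ fixed, and nonnegative multiples of the matrices indicating a common genus or family. Such matrices are strictly ultrametric, so their inverses are diagonally dominant (Martínez, Michon and San Martín (1994)). One can therefore take $\omega=2/(\phi^0\lambda_0)$.

Assumption (A4) is a leverage condition. Since $z_i^tJ^{-1}z_i\le\omega$, for fixed $n$ it reduces to $\max U_{ij}^tJ^{-1}U_{ij}\to0$. For any $n$, it holds under (A1) to (A3) if the covariates are bounded, $J\succeq cnI_p$, and the block of $W$ for the covariates that vary within individuals is at least $cN$ times the identity, for some $c>0$. An intercept and individual-level covariates are allowed.

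Our main result is the following.

**Theorem 1.** *Assume model (1) and (A1) to (A4). Let*

$$b_\tau=\frac{5}{192\sqrt{\pi\tau(1-\tau)}},\qquad \mathbf b=-b_\tau\,(n_1^{-2},\dots,n_n^{-2},0,\dots,0)^t\in\mathbb R^{n+p}.$$

*The estimator $\hat\theta$ exists with probability tending to one, and $\max_i|\hat\sigma_i-\sigma_i^0|\to0$ in probability. For every deterministic sequence of unit vectors $\mathbf c\in\mathbb R^{n+p}$,*

$$\mathbf c^t\big\{B^{1/2}(\hat\theta-\theta^0)-\mathbf b\big\}\xrightarrow{\mathcal D}\mathcal N(0,1). \tag{3}$$

*In particular, $J^{1/2}(\hat\beta-\beta^0)\xrightarrow{\mathcal D}\mathcal N(0,I_p)$. Moreover, $\mathbf c^tB^{1/2}(\hat\theta-\theta^0)\xrightarrow{\mathcal D}\mathcal N(0,1)$ for every such sequence if and only if*

$$\sum_{i=1}^nn_i^{-4}\to0. \tag{4}$$

Condition (4) implies (A1). By the uniform consistency of the scales, the standard error of a contrast can be computed with $\hat\sigma$ in place of $\sigma^0$. The matrix $B$ is the Fisher information of the larger experiment in which $\nu+\bar X\beta$ is observed along with $Y$. Thus no first-order precision is lost by not observing these individual levels.

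For fixed $n$, Theorem 1 gives $B^{1/2}(\hat\theta-\theta^0)\xrightarrow{\mathcal D}\mathcal N(0,I_{n+p})$. This corrects Theorem 1 of Alcaraz et al. (2024) in two respects.

First, if the first covariate is an intercept, then $(J^{-1})_{11}\ge1/J_{11}\ge1/(\omega n)$. The intercept therefore does not converge at the rate $\sqrt N$.

Second, their assumption (A6) requires the variables $\mathbb E[\epsilon_{ij}\mid Y]$ to be independent of each other and of $\mathbb E[\nu\mid Y]$. Now $\nu_1+\epsilon_{1j}=\mathbb E[\nu_1\mid Y]+\mathbb E[\epsilon_{1j}\mid Y]$. Taking the covariance of the cases $j=1$ and $j=2$, (A6) would give $\operatorname{Var}\nu_1=\operatorname{Var}\mathbb E[\nu_1\mid Y]$. Then $\nu_1$ would be a function of $Y$, which is impossible because it has a conditional density given $Y$.

To estimate $\phi$, we add two assumptions.

**C1.** We have $n\to\infty$ and $\sum_in_i^{-4}=O(1)$.

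**C2.** The parameter $\phi$ ranges over a fixed compact interval of $(0,\infty)$ with $\phi^0$ in its interior.

**Theorem 2.** *Assume model (1), (A2) to (A4), (C1), (C2) and $\min_i n_i\to\infty$. Let $\hat\theta=(\hat\sigma,\hat\beta,\hat\phi)$ maximize (2) jointly. Then the conclusions of Theorem 1 hold in $\mathbb R^{n+p+1}$, with $B$ extended by the diagonal entry $n/\{2(\phi^0)^2\}$ and $\mathbf b$ extended by the entry*

$$b_\phi=-\frac1{h\sqrt{2n}}\sum_{i=1}^n\frac{\Omega_{ii}(\sigma_i^0)^2}{n_i^2}.$$

Penalties on the scales, such as the ridge penalty of Alcaraz et al. (2024), are covered by the same proof.

**Corollary 1.** *Theorems 1 and 2 remain true, under their respective assumptions, for maximizers of $\ell-\sum_if_i(\sigma_i)$, provided that $f_i$ is $l_i$-Lipschitz on $\mathcal K$ and $\sum_il_i^2/n_i\to0$.*

### 2.3 Proofs

We write $c$ and $C$ for positive constants that do not depend on $N$ or $i$, and we take $N$ large. The letter $K$ denotes absolute exponents, of which finitely many occur. We fix $\varepsilon>0$ so small that $K\varepsilon\le1/4-\alpha/18$ for all of them. The mean of a function $\Phi$ under a probability $\Pi$ is written $\Pi[\Phi]$.

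Replacing $X_{ij}$ by $J^{-1/2}X_{ij}$ and $\beta$ by $J^{1/2}\beta$, we assume that $J=I_p$. Then $\sum_{i,j}|U_{ij}|^2+\sum_i|z_i|^2\le C$. By (A4), we can choose $R_N$ such that

$$R_N/\sqrt n\to\infty,\qquad R_N\max_{i,j}|U_{ij}|\to0,\qquad R_N\max_i|z_i|/n_i\to0. \tag{5}$$

Put $a_i=1/\sigma_i$, $\delta=\beta-\beta^0$ and $\gamma=\phi^0/\phi-1$. In Theorem 1, $\gamma=0$ throughout. Let

$$S_i(w)=\sum_j\rho(\epsilon_{ij}-w),\qquad \Delta_i(\delta,w)=\sum_j\rho(\epsilon_{ij}-w-U_{ij}^t\delta)-S_i(w).$$

The substitution $w=v-\nu+\bar X\delta$ in (2) gives $\ell(\theta)=\log\int\pi_\theta(w)\,dw$ up to a constant. Here, with $\|x\|_\Omega^2=x^t\Omega x$,

$$\pi_\theta(w)=(1+\gamma)^{n/2}\prod_ia_i^{n_i}\exp\Big\{-\sum_ia_i\big(S_i(w_i)+\Delta_i(\delta,w_i)\big)-\frac{1+\gamma}2\|w+\nu-\bar X\delta\|_\Omega^2\Big\}. \tag{6}$$

We first study one individual with a flat prior on its intercept. From this we build a reference point $\theta^\dagger$, and we then expand $\ell$ around it.

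#### One individual

Let $\epsilon_1,\dots,\epsilon_m$ be independent with density $he^{-\rho}$. Let $F$ be their distribution function and $\hat F$ their empirical distribution function. Put

$$S(w)=\sum_j\rho(\epsilon_j-w),\quad H=S-S(0),\quad\Gamma=S(0)/m,\quad L=m^\varepsilon,\quad r=Lm^{-1/2},\quad\eta=(hm)^{-1/2}.$$

Write $\langle\cdot\rangle_s$ for the mean under the density on $\mathbb R$ proportional to $e^{-S/s}$, and let $e(s)=\langle S\rangle_s$. If $w_0$ minimizes $S$, convexity and integration by parts give

$$0\le e(s)-S(w_0)\le\langle(w-w_0)S'(w)\rangle_s=s.$$

Hence the equation $e(s)=ms$ has a smallest root $\tilde s$, which lies in $[S(w_0)/m,\,S(w_0)/(m-1)]$.

Let $q$ be the density on $[-r,r]$ proportional to $e^{-S/\tilde s}$. Denote its first three cumulants by $\mu,\kappa,\kappa_3$, and put $\lambda=\operatorname{Cov}_q(S(w),w)$. We write $X=O_*(x)$ if $(\mathbb E|X|^k)^{1/k}\le C_kL^Kx$ for every $k\ge1$.

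**Lemma 1.** *The following hold as $m\to\infty$.*

*(a) There is an event $\mathcal G$, determined by the order statistics, with $\mathbb P(\mathcal G^c)\le Ce^{-cL}$. On it,*

$$\sup|\hat F-F|\le(L/m)^{1/2},\qquad|(\hat F-F)(I)|\le Lm^{-3/4}\ \text{ for all intervals } I \text{ of length at most }2r. \tag{7}$$

*On $\mathcal G$ we also have $|H|\le CL^2$ on $[-r,r]$, $H(w)\ge cm\min(w^2,|w|)$ for $|w|>r$, and*

$$|\tilde s-1|\le Cr,\qquad\sup q\le C\sqrt m,\qquad|\lambda|\le CL^Km^{-3/4},\qquad|q[S]-m\tilde s|\le Cm^{-10}.$$

*(b) We have $\tilde s-\Gamma=O_*(m^{-1})$, $\kappa-\eta^2=O_*(m^{-5/4})$, $\kappa_3=O_*(m^{-7/4})$ and $\lambda=O_*(m^{-3/4})$.*

*(c) We have*

$$\mathbb E\tilde s=1-b_\tau m^{-5/2}+O_*(m^{-11/4}),\qquad\mathbb E(\mu^2-\kappa)=-\frac1{hm^2}+O_*(m^{-9/4}).$$

*Each of $\mathbb E\mu$, $\mathbb E(\kappa\mu)$ and $m^{-1/2}\mathbb E(\lambda\mu)$ is $O_*(m^{-9/4})$.*

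We apply Lemma 1 to $(\epsilon_{ij}/\sigma_i^0)_j$, add the index $i$ and return to the original units. Thus $L_i=n_i^\varepsilon$, $r_i=\sigma_i^0L_in_i^{-1/2}$, $\tilde\sigma_i=\sigma_i^0\tilde s_i$ and $H_i=S_i-S_i(0)$. The density $q_i$ is proportional to $e^{-S_i/\tilde\sigma_i}$ on $[-r_i,r_i]$, and $\mu_i,\kappa_i,\kappa_{3,i},\lambda_i$ refer to it.

Put $g=\Omega\nu$, which has distribution $\mathcal N(0,\Omega)$. By (A1), the event

$$\mathcal E=\bigcap_i\big(\mathcal G_i\cap\{|g_i|\le L_i\}\big)$$

has probability tending to one.

#### The dependence between individuals

Let $P$ be the symmetric matrix with entries $|\Omega_{ik}|/\omega$. To handle unequal $n_i$, we use the iteration of Rubio de Francia (1984) and define

$$\zeta_i^9=\sum_{l\ge0}2^{-l}\sum_k(P^l)_{ik}\,n_k^{-\alpha}.$$

Then $\zeta_i^9\ge n_i^{-\alpha}$, $\sum_i\zeta_i^9\le2\sum_in_i^{-\alpha}$ and $\sum_kP_{ik}\zeta_k^9\le2\zeta_i^9$. By Jensen's inequality and the choice of $\varepsilon$,

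$$\sum_i\zeta_i^9\to0,\qquad L_i^Kn_i^{-1/4}\le\zeta_i^{1/2},\qquad\sum_kP_{ik}\zeta_k^x\le2\zeta_i^x\quad(0\le x\le9). \tag{8}$$

Let $\operatorname{osc}_i\Phi$ be the largest change in $\Phi(w)$ caused by changing $w_i$ alone. We use the comparison theorem of Dobrushin (1970), in the form given by Föllmer (1982).

**Theorem 3 (Dobrushin).** *Let $\Pi$ and $\Pi'$ be probabilities on a finite product of compact intervals, with one-coordinate conditional distributions $\Pi_i(\cdot\mid w)$ and $\Pi_i'(\cdot\mid w)$. Suppose that changing $w_k$ changes $\Pi_i(\cdot\mid w)$ by at most $\mathsf C_{ik}$ in total variation, where $\max_i\sum_k\mathsf C_{ik}<1$. Suppose also that $\Pi_k(\cdot\mid w)$ and $\Pi'_k(\cdot\mid w)$ are within $t_k$ in total variation for every $w$. Then, with $D=\sum_{l\ge0}\mathsf C^l$, every bounded measurable $\Phi$ satisfies*

$$|\Pi[\Phi]-\Pi'[\Phi]|\le\sum_{i,k}(\operatorname{osc}_i\Phi)D_{ik}t_k. \tag{9}$$

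Let $\mathcal B=\prod_i[-r_i,r_i]$. Consider the probabilities on $\mathcal B$ that are proportional to $e^{-w^t\Omega w/2}$ times an arbitrary product measure. Their interdependence coefficients are at most $C|\Omega_{ik}|r_ir_k$, so we may take $\mathsf C=P/4$. Then $D$ is symmetric, its operator norm is at most $2$, and $\sum_kD_{ik}\zeta_k^x\le2\zeta_i^x$ for $0\le x\le9$.

This class is closed under conditioning on coordinates. By (9), the $k$-th increment of the Doob martingale of $\Phi$ has conditional range at most $\sum_i(\operatorname{osc}_i\Phi)D_{ik}$. Orthogonality of the increments and Hoeffding's lemma give, as in Külske (2003),

$$\operatorname{Var}_\Pi\Phi\le C\sum_i(\operatorname{osc}_i\Phi)^2,\qquad0\le\log\Pi[e^\Phi]-\Pi[\Phi]\le C\sum_i(\operatorname{osc}_i\Phi)^2. \tag{10}$$

For a vector $\sigma$, let $\Pi_\sigma$ be the probability on $\mathcal B$ with density proportional to

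$$\exp\Big\{-\sum_iS_i(w_i)/\sigma_i-g^tw-\tfrac12w^t\Omega w\Big\}.$$

Define

$$\tilde\Pi=\Pi_{\tilde\sigma},\qquad\sigma_i^\dagger=\tilde\Pi[S_i]/n_i,\qquad a_i^\dagger=1/\sigma_i^\dagger,\qquad\Pi^\dagger=\Pi_{\sigma^\dagger}.$$

The reference point $\theta^\dagger$ has $\sigma=\sigma^\dagger$, $\delta=0$ and $\gamma=0$.

**Lemma 2.** *Assume (A1) to (A3).*

*(a) Uniformly on $\mathcal E$ and in $i$, we have $\sigma_i^\dagger-\sigma_i^0\to0$, and the density of $w_i$ under $\Pi^\dagger$ is $(1+o(1))q_i$. Also, $\sum_in_i^{-1}(\Pi^\dagger[S_i]-n_i\sigma_i^\dagger)^2\to0$ uniformly on $\mathcal E$.*

*(b) For deterministic $c_i$ with $\sum_ic_i^2\le C$,*

$$\sum_ic_i\sqrt{n_i}(\sigma_i^\dagger-\tilde\sigma_i)=o_P(1),\qquad\sum_ic_i\Pi^\dagger[w_i]=o_P(1).$$

*(c) With $b_\phi$ as in Theorem 2, $\Pi^\dagger[2g^tw+w^t\Omega w]=\sqrt{2n}\,b_\phi+o_P(\sqrt n)$.*

#### The regression parameter and the truncation

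For deterministic $(\delta,w)$, put $\bar\Delta_i=\mathbb E\Delta_i$ and $\Delta_i^\circ=\Delta_i-\bar\Delta_i$. Let

$$W_a=h\sum_{i,j}\frac{a_i}{\sigma_i^0}U_{ij}U_{ij}^t,\qquad T_W=\sum_{i,j}\frac{U_{ij}\psi(\epsilon_{ij})}{\sigma_i^0}.$$

From here on, remainders are uniform over $|\delta|\le R_N$ and over the permitted values of $a$ and $\gamma$.

**Lemma 3.** *Assume (A1) to (A4).*

*(a) We have $|\partial_w\bar\Delta_i|\le C\sum_j(U_{ij}^t\delta)^2$. Uniformly on $\mathcal B$, $\sum_ia_i\bar\Delta_i(\delta,w_i)=\frac12\delta^tW_a\delta+o(1)|\delta|^2$.*

*(b) There are random variables $A_i,A_i'$ with $\sum_iA_i^2=O_P(1)$ and $\sum_i(A_i')^2=o_P(1)$ such that $\sup_{w\in\mathbb R}|\Delta_i^\circ(\delta,w)|\le A_i|\delta|$, and the oscillation of $\Delta_i^\circ(\delta,\cdot)$ on $[-r_i,r_i]$ is at most $A_i'|\delta|$.*

*(c) We have $\sum_ia_i^\dagger\,\Pi^\dagger[\Delta_i(\delta,w_i)]=-\delta^tT_W+\frac12\delta^tW\delta+o_P(1)(1+|\delta|^2)$.*

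**Lemma 4.** *Assume (A1) to (A4), and let $\ell_{\mathcal B}(\theta)=\log\int_{\mathcal B}\pi_\theta$. Then*

$$0\le\ell(\theta)-\ell_{\mathcal B}(\theta)\le o_P(1)(1+|\delta|^2).$$

*Proof of Theorem 1.* We keep $\gamma$ in the first two steps so that they also serve for Theorem 2.

**Localization of $\hat\delta$.** By (6) and Lemma 3(a,b), uniformly for $w\in\mathcal B$,

$$\log\frac{\pi_{(a,\delta,\gamma)}(w)}{\pi_{(a,0,\gamma)}(w)}\le-c|\delta|^2+C|\delta|\Big(\sum_iA_i+\sum_ir_i|z_i|+|\bar X^tg|\Big)=-c|\delta|^2+O_P(\sqrt n)|\delta|.$$

We integrate over $\mathcal B$ and use Lemma 4 and (5). With probability tending to one, $\ell(a,\delta,\gamma)<\ell(a,0,\gamma)$ for all $(a,\gamma)$ and all $|\delta|=R_N$.

The function $\pi_\theta(w)$ is log-concave in $(\delta,w)$, and marginals of log-concave functions are log-concave (Prékopa (1973)). So $\ell$ is concave in $\delta$, and the strict inequality extends to $|\delta|\ge R_N$. By continuity and compactness a global maximizer exists, and every global maximizer has $|\hat\delta|<R_N$.

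**Expansion of the likelihood.** Put

$$d(\theta)^2=\sum_in_i(a_i-a_i^\dagger)^2+|\delta|^2+n\gamma^2.$$

With $\Phi=\log(\pi_\theta/\pi_{\theta^\dagger})$, we have $\ell_{\mathcal B}(\theta)-\ell_{\mathcal B}(\theta^\dagger)=\log\Pi^\dagger[e^\Phi]$. The part $-\sum_ia_i\bar\Delta_i$ of $\Phi$ is constant on $\mathcal B$ up to $o(1)|\delta|^2$. On $\mathcal E$, the $i$-th oscillation of the rest of $\Phi$ is at most

$$C\big\{L_i^2|a_i-a_i^\dagger|+(A_i'+r_i|z_i|)|\delta|+\zeta_i|\gamma|\big\}.$$

The sum of the squares of these bounds is $o_P(1)d(\theta)^2$. By (10) and Lemma 4,

$$\ell(\theta)-\ell_{\mathcal B}(\theta^\dagger)=\Pi^\dagger[\Phi]+o_P(1)\{1+d(\theta)^2\}.$$

We now evaluate $\Pi^\dagger[\Phi]$. Let $\Lambda(x)=x-1-\log x$ and $T_\phi=\Pi^\dagger[\|w+\nu\|_\Omega^2]-n$. From (6),

$$\begin{aligned}\Pi^\dagger[\Phi]={}&-\sum_in_i\Lambda(a_i/a_i^\dagger)-\sum_i(a_i-a_i^\dagger)(\Pi^\dagger[S_i]-n_i\sigma_i^\dagger)-\sum_ia_i\Pi^\dagger[\Delta_i]\\&-\frac n2\Lambda(1+\gamma)-\frac\gamma2T_\phi+(1+\gamma)\Big\{\delta^t\bar X^tg+\delta^t\sum_iz_i\Pi^\dagger[w_i]-\tfrac12\delta^t\bar X^t\Omega\bar X\delta\Big\}.\end{aligned}$$

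The second sum is $o_P(1)d(\theta)$ by Lemma 2(a) and the Cauchy–Schwarz inequality. By Lemma 2(b), $\sum_iz_i\Pi^\dagger[w_i]=o_P(1)$. By Lemma 3(a,b),

$$\sum_i(a_i-a_i^\dagger)\Pi^\dagger[\Delta_i]=\tfrac12\delta^t(W_a-W)\delta+o_P(1)d(\theta)^2.$$

The term $\gamma\delta^t\bar X^tg$ is zero in Theorem 1 and is $O_P(n^{-1/2})d(\theta)^2$ in Theorem 2. Put $T=T_W+\bar X^tg$ and $J_\theta=W_a+(1+\gamma)\bar X^t\Omega\bar X$. Lemma 3(c) now gives

$$\begin{aligned}\ell(\theta)-\ell_{\mathcal B}(\theta^\dagger)={}&-\sum_in_i\Lambda(a_i/a_i^\dagger)+\delta^tT-\tfrac12\delta^tJ_\theta\delta\\&-\frac n2\Lambda(1+\gamma)-\frac\gamma2T_\phi+o_P(1)\{1+d(\theta)^2\}.\end{aligned} \tag{11}$$

**Position of the maximizer.** Take $\gamma=0$. We have $J_\theta\succeq cI_p$, and $\Lambda(x)\ge c(x-1)^2$ on compact subsets of $(0,\infty)$. The vector $T$ is centered with covariance $I_p$. Comparing $\hat\theta$ with $\theta^\dagger$ in (11) gives $d(\hat\theta)=O_P(1)$.

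On sets where $d(\theta)$ is bounded, $J_\theta\to I_p$ uniformly in probability. Comparing $\hat\theta$ with the point $(a,\delta)=(a^\dagger,T)$ therefore gives

$$\sum_in_i(\hat\sigma_i-\sigma_i^\dagger)^2=o_P(1),\qquad\hat\delta=T+o_P(1). \tag{12}$$

Together with Lemma 2(a), this proves the uniform consistency of the scales.

**Limit distribution.** Write $\mathbf c=(c_1,\dots,c_n,\mathbf c_\beta)$. The variables $\sqrt{n_i}(\tilde s_i-\Gamma_i)$ are independent. By Lemma 1(b,c), their variances tend to zero uniformly, and their means are $-b_\tau n_i^{-2}+O(\zeta_i^{9/2})$. By (8), (12) and Lemma 2(b), the left side of (3) equals

$$\sum_{i,j}\Big\{\frac{c_i}{\sqrt{n_i}}\Big(\frac{\rho(\epsilon_{ij})}{\sigma_i^0}-1\Big)+\frac{\mathbf c_\beta^tU_{ij}}{\sigma_i^0}\psi(\epsilon_{ij})\Big\}+\mathbf c_\beta^t\bar X^tg+o_P(1). \tag{13}$$

The variable $\rho(\epsilon_{ij})/\sigma_i^0$ is standard exponential and independent of $\psi(\epsilon_{ij})$, which is centered with variance $h$. So the explicit part of (13) is centered with variance one. The terms of the double sum are independent, and the sum of their third absolute moments tends to zero. The term $\mathbf c_\beta^t\bar X^tg$ is Gaussian and independent of them. Lyapunov's theorem proves (3).

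Finally, $|\mathbf b|^2=b_\tau^2\sum_in_i^{-4}$. Under (4), $\mathbf b$ can be dropped from (3). If (4) fails, take $\mathbf c=\mathbf b/|\mathbf b|$. Then (3) holds with a shift $|\mathbf b|$ that does not tend to zero, so the uncentered contrast cannot converge to $\mathcal N(0,1)$. □

*Proof of Theorem 2.* The assumptions imply (A1) with $\alpha=17/4$, so the localization and (11) hold. By Lemma 2(c),

$$\frac{T_\phi}{\sqrt{2n}}=\frac{\nu^t\Omega\nu-n}{\sqrt{2n}}+b_\phi+o_P(1),\qquad|b_\phi|\le C\Big(\sum_in_i^{-4}\Big)^{1/2}.$$

By (C1), $T_\phi=O_P(\sqrt n)$. As before, (11) gives $d(\hat\theta)=O_P(1)$. Comparison with the point $(a,\delta,\gamma)=(a^\dagger,T,-T_\phi/n)$ gives (12) and $\sqrt n(\hat\gamma+T_\phi/n)=o_P(1)$. Hence

$$\sqrt{n/2}\,(\hat\phi/\phi^0-1)=T_\phi/\sqrt{2n}+o_P(1).$$

The vector $\Omega^{1/2}\nu$ is standard Gaussian, and $\bar X^tg$ depends only on its projection onto a subspace of dimension at most $p$. Removing that projection changes $\nu^t\Omega\nu$ by $O_P(1)$. Thus $(\nu^t\Omega\nu-n)/\sqrt{2n}$ is, up to $o_P(1)$, independent of the explicit part of (13) and asymptotically standard normal. This proves the extended version of (3). The bound on $b_\phi$ shows that the extended vector $\mathbf b$ tends to zero exactly when (4) holds. □

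*Proof of Corollary 1.* The penalty does not depend on $\delta$, so the localization is unchanged. Also $\sum_i|f_i(\sigma_i)-f_i(\sigma_i^\dagger)|\le C(\sum_il_i^2/n_i)^{1/2}d(\theta)$, which is absorbed by the remainder in (11). □

## 3 Discussion

Under (A1) to (A4), integrating out the random intercepts leaves no bias of order $n_i^{-1}$ or $n_i^{-2}$ in the limit distribution of the scales. The first term that survives has order $n_i^{-5/2}$. Its constant is small at central quantiles: $b_{1/2}\approx0.029$. It is detected only by contrasts that pool many scales, and (3) shows how to correct such contrasts throughout the range (A1).

The results have limits. The necessity of (4) is proved within that range, and we do not claim that (A1) is necessary for the normality of $\hat\beta$ alone. The cancellations use the asymmetric Laplace distribution of the errors, so we make no claim when this distribution is only a working model. Finally, the theorems concern the exact likelihood (2), and the error of a quadrature approximation would need a separate analysis.

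## SUPPLEMENTARY MATERIAL

### Proof of Lemma 1

#### The event $\mathcal G$

Let $\mathcal G$ be the event on which (7) holds and $|\Gamma-1|\le r$. The Dvoretzky–Kiefer–Wolfowitz inequality controls the first part of (7). For the second part, apply Bernstein's inequality to the $O(m^2)$ intervals with endpoints $F^{-1}(k/m)$ and probability at most $Cr$, and bracket a general interval by these. Bernstein's inequality also controls $\Gamma$, which is a mean of standard exponential variables. Together these give $\mathbb P(\mathcal G^c)\le Ce^{-cL}$.

Since $H'=m(\hat F-\tau)$ almost everywhere, (7) gives both bounds on $H$. Hence, on $\mathcal G$, $S(w_0)=m\Gamma+O(L^2)$ and $\tilde s=\Gamma+O(L^2/m)$.

Put $Z=\eta\sum_j\psi(\epsilon_j)$, and define $R$ by

$$H(\eta u)=u^2/2-Zu+R(u).$$

On $\mathcal G$ we have $|Z|\le CL^{1/2}$. The second part of (7) and the Lipschitz continuity of $F'$ give $|R(u)|\le CL^2m^{-1/4}$ for $|\eta u|\le r$. For every sample, $|R(u)|\le Cm(1+u^2)$.

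#### Expansion in the scale

For complex $s$ with $|s-1|\le1/2$, we have $\operatorname{Re}(1/s)\ge2/3$. Put

$$\mathsf N_s[\Phi]=(2\pi s)^{-1/2}\int\Phi(u)e^{-(u-Z)^2/(2s)}du.$$

On $\mathcal G$, uniformly in this disc and for $0\le k\le3$,

$$\mathsf N_s[u^ke^{-R/s}]=\mathsf N_s\Big[u^k\Big(1-\frac Rs+\frac{R^2}{2s^2}\Big)\Big]+O(L^Km^{-3/4}). \tag{14}$$

On $|\eta u|\le r$ this is Taylor's formula. The region $|\eta u|>r$ contributes $O(m^Ce^{-cL^2})$ to each side, by the lower bound on $H$ and by Gaussian tails respectively.

Let $G(s)=\log\mathsf N_s[e^{-R/s}]$. Let $M(s)$ and $V(s)$ be the mean and variance of $w$ under $\langle\cdot\rangle_s$. By (14), on $\mathcal G$ the functions

$$G(s),\qquad M(s)/\eta-Z,\qquad V(s)/\eta^2-s$$

and the third cumulant of $w/\eta$ extend holomorphically to the disc and are $O(L^Km^{-1/4})$ there. Cauchy's estimates give the same bound for their first four derivatives on $|s-1|\le1/4$. Differentiation under the integral gives

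$$e(s)=m\Gamma-Z^2/2+s/2+s^2G'(s),\qquad\operatorname{Cov}_s(S,w)=s^2M'(s). \tag{15}$$

On $\mathcal G$, truncation to $[-r,r]$ changes the moments considered here by $O(m^Ce^{-cL^2})$. On that interval, the density of $w/\eta$ under $q$ is $1+o(1)$ times the $\mathcal N(Z,\tilde s)$ density. This proves (a), and it proves the bounds of (b) on $\mathcal G$.

We next give crude bounds valid off $\mathcal G$. Put $y(w)=\{S(w)-S(w_0)\}/s$. By convexity, for $t\ge1$ the length of $\{y\le t\}$ is at most $t$ times that of $\{y\le1\}$. Hence $\langle y^k\rangle_s\le C_k$ for every $s>0$. In particular, $0\le e'(s)=\operatorname{Var}_sy\le C$.

The inequality $m|w-w'|\le C\{S(w)+S(w')\}$ gives $|w_0|\le C\Gamma$ and $|w-w_0|\le C(sy+\tilde s)$. Also $\tilde s\le2\Gamma$, and $s\,\partial_s\langle\Phi\rangle_s=\operatorname{Cov}_s(\Phi,y)$ for $\Phi$ not depending on $s$. It follows that at $s=1$ and at $s=\tilde s$ the quantities

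$$e,\quad e',\quad se'',\quad M,\quad M',\quad sM'',\quad V,\quad V'/s$$

are bounded by $Cm(1+\Gamma)^2$. So are $\mu,\kappa,\kappa_3$ and $\lambda$. The event $\mathcal G^c$ therefore contributes less than any power of $1/m$ to every moment used in this proof. This proves (b).

#### The expected second derivatives

We show that

$$\mathbb Ee''(1)=\frac{5\eta}{96\sqrt\pi}+O_*(m^{-3/4}),\qquad\mathbb EM''(1)/\eta=O_*(m^{-3/4}). \tag{16}$$

For $u>0$, the identity of Knight (1998) reads

$$u^2/2+R(u)=\sum_{j:\epsilon_j>0}(\eta u-\epsilon_j)_+,$$

and there is a symmetric formula for $u<0$. Given the signs, the $|\epsilon_j|$ are independent exponential variables, with rate $\tau$ for positive errors and rate $1-\tau$ for negative errors. The numbers $m_+$ and $m_-$ of these errors satisfy

$$\tau m_+=\eta^{-2}(1+\tau\eta Z),\qquad(1-\tau)m_-=\eta^{-2}\{1-(1-\tau)\eta Z\}.$$

Expanding the exponential densities at zero gives

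$$\mathbb E[R(u)\mid Z]=\eta\,\psi(u)\Big(\frac{Zu^2}2-\frac{u^3}6\Big)+\text{error},\qquad\mathbb E[R(u)R(u')\mid Z]=\eta\,\mathsf k(u,u')+\text{error}. \tag{17}$$

Both errors are at most $C\eta^2(1+|Z|+|u|+|u'|)^C$. The kernel $\mathsf k$ vanishes when $uu'\le0$. Otherwise it equals $\int_0^{|u|\wedge|u'|}(|u|-x)(|u'|-x)\,dx$. In all cases,

$$\mathsf k(u,u')=\tfrac1{12}\big\{|u-u'|^3-|u|^3-|u'|^3+3uu'(|u|+|u'|)\big\}.$$

By (14), on $\mathcal G$ and up to $O(L^Km^{-3/4})$,

$$\begin{aligned}G(s)&=-\frac{\mathsf N_s[R]}s+\frac{\mathsf N_s[R^2]-\mathsf N_s[R]^2}{2s^2},\\ \frac{M(s)}\eta-Z&=-\frac{\mathsf N_s[(u-Z)R]}s+\frac{\mathsf N_s[(u-Z)R^2]-2\mathsf N_s[(u-Z)R]\,\mathsf N_s[R]}{2s^2}.\end{aligned} \tag{18}$$

The right sides are bounded by a power of $m$, so their expectations can be taken over the whole space with negligible error. We insert (17). Each resulting main term is $\eta$ times the expectation of a function of $Z$ whose derivative grows at most polynomially, uniformly in the disc. By the Berry–Esseen theorem and Hoeffding's tail bound, replacing $Z$ by a standard normal variable costs $O(\eta L^Km^{-1/2})$.

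The main terms are now $\eta$ times holomorphic functions that do not depend on $m$. It suffices to compute them for real $s$. In that case, given $Z$, the variables $u$ and $u'$ are independent $\mathcal N(Z,s)$. Unconditionally they are centered Gaussian, with variance $1+s$ and covariance $1$. Put $c_3=2\sqrt{2/\pi}$, the third absolute moment of a standard normal variable. Since $\mathbb E[Z\mid u]=\mathbb E[u'\mid u]=u/(1+s)$,

$$\mathbb E\Big[\psi(u)\Big(\frac{Zu^2}2-\frac{u^3}6\Big)\Big]=\frac{c_3}{12}(2-s)\sqrt{1+s},\qquad\mathbb E\,\mathsf k(u,u)=\frac{c_3}3(1+s)^{3/2},$$

$$\mathbb E\,\mathsf k(u,u')=\frac{c_3}{12}\big\{(2s)^{3/2}-2(1+s)^{3/2}+6\sqrt{1+s}\big\}.$$

Therefore, uniformly in the disc,

$$\mathbb E[\mathbb 1_{\mathcal G}G(s)]=\frac{\eta c_3}{12}\Big\{\frac{(1+s)^{3/2}}s-\sqrt{\frac2s}\Big\}+O(L^Km^{-3/4}).$$

Applying $s^2\partial_s$ to the main term gives

$$\frac{\eta c_3}{24}\big\{(s-2)\sqrt{1+s}+\sqrt{2s}\big\}.$$

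The second derivative of the expression in braces at $s=1$ is $5/(8\sqrt2)$. Cauchy's estimates and (15) give the first part of (16).

For the second line of (18), use the symmetry $(Z,u,u')\mapsto-(Z,u,u')$. It removes the terms that contain $\mathsf k$. Writing $\psi(u)=\tau-\frac12+\frac12\operatorname{sgn}u$, it also removes the term that contains $\operatorname{sgn}u$. By Gaussian integration by parts, what remains is

$$-\eta(\tau-\tfrac12)\,\mathbb E[Zu-u^2/2]=\tfrac12\eta(\tau-\tfrac12)(s-1).$$

This function is affine in $s$, so Cauchy's estimates give the second part of (16).

#### The invariance identities

Let $\mathcal I$ be the $\sigma$-field of statistics invariant under translation of the sample. Let $\mathcal A\subset\mathcal I$ consist of those that are also invariant under positive rescaling. Disintegrating the sample density along the direction $\mathbf 1$ gives the formula of Pitman (1939),

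$$\mathbb E[\Phi(\epsilon)\mid\mathcal I]=\langle\Phi(\epsilon-w\mathbf 1)\rangle_1.$$

In particular,

$$\mathbb E[m\Gamma\mid\mathcal I]=e(1),\qquad\mathbb E[M(1)\mid\mathcal I]=0,\qquad\mathbb E[M(1)^2\mid\mathcal I]=V(1). \tag{19}$$

The statistic $\Gamma$ is complete and sufficient in the scale family, so it is independent of $\mathcal A$ (Basu (1955)). Hence $\mathbb E[e(1)\mid\mathcal A]=m$ and $\mathbb E[(\Gamma-1)^2\mid\mathcal A]=1/m$.

Let $\chi$ be either $e$ or $M/\eta$. The root $\tilde s$ is translation invariant and scale equivariant, so $\chi'(\tilde s)$ and $\tilde s\chi''(\tilde s)$ are $\mathcal A$-measurable. On $\mathcal G$, the derivatives $\chi''$ and $\chi'''$ are $O(L^Km^{-1/4})$ near $1$. Taylor's formula at $\tilde s$ gives

$$\chi(1)=\chi(\tilde s)-\chi'(\tilde s)(\tilde s-1)+\tfrac12\tilde s\chi''(\tilde s)(\Gamma-1)^2+O_*(m^{-7/4}).$$

Also $\tilde s\chi''(\tilde s)=\chi''(1)+O_*(m^{-3/4})$. Put $t=\mathbb E[\tilde s-1\mid\mathcal A]$. Conditioning on $\mathcal A$ gives

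$$\mathbb E[\chi(\tilde s)-\chi(1)\mid\mathcal A]=\chi'(\tilde s)\,t-\frac{\chi''(1)}{2m}+O_*(m^{-7/4}). \tag{20}$$

For $\chi=e$, the left side is $mt$. Since $e'$ is bounded,

$$t=-\frac{e''(1)}{2m^2}+O_*(m^{-11/4}).$$

Together with (16), this proves the formula for $\mathbb E\tilde s$. It also shows that $t=O_*(m^{-9/4})$. For $\chi=M/\eta$, equations (16), (19) and (20) then give $\mathbb EM(\tilde s)=O_*(m^{-9/4})$.

Next put $M_0=M(\tilde s)-M(1)$. This variable is $\mathcal I$-measurable and is $O_*(m^{-5/4})$. By (19),

$$\mathbb E[M(\tilde s)\mid\mathcal I]=M_0,\qquad\mathbb E[M(\tilde s)^2\mid\mathcal I]=V(1)+M_0^2.$$

Up to negligible truncation errors, $\mu$, $\kappa$ and $\lambda$ equal $M(\tilde s)$, $V(\tilde s)$ and $\tilde s^2M'(\tilde s)$. The last two are $\mathcal I$-measurable. This gives the bounds on $\mathbb E\mu$, $\mathbb E(\kappa\mu)$ and $\mathbb E(\lambda\mu)$.

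Finally,

$$V(\tilde s)-V(1)=\frac{V'(\tilde s)}{\tilde s}\,\tilde s(\tilde s-1)+O_*(m^{-9/4}).$$

The ratio is $\mathcal A$-measurable and equals $\eta^2+O_*(m^{-5/4})$. Moreover,

$$\mathbb E[\tilde s(\tilde s-1)\mid\mathcal A]=\mathbb E[(\tilde s-1)^2\mid\mathcal A]+t=1/m+O_*(m^{-3/2}).$$

Thus $\mathbb E(\mu^2-\kappa)=-\eta^2/m+O_*(m^{-9/4})$, which completes (c). □

### Proof of Lemma 2

#### Comparison of $\tilde\Pi$ and $\Pi^\dagger$

By (8), $|(\Omega w)_i|\le C\zeta_i$ on $\mathcal B$. On $\mathcal E$, the conditional density of $w_i$ under $\tilde\Pi$, and hence its marginal density, is therefore

$$q_i(w_i)\big\{1-g_i(w_i-\mu_i)+O(L_i^2r_i\zeta_i)\big\}.$$

Lemma 1(a) gives

$$n_i(\sigma_i^\dagger-\tilde\sigma_i)=-g_i\lambda_i+O(L_i^4r_i\zeta_i)=O(\zeta_i^{3/2}).$$

So $H_i/\sigma_i^\dagger-H_i/\tilde\sigma_i=O(\zeta_i^{7/2})$ on $[-r_i,r_i]$. The first two claims of (a) follow. Theorem 3 also gives, on $\mathcal E$,

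$$|\Pi^\dagger[\Phi]-\tilde\Pi[\Phi]|\le C\sum_i\zeta_i^{7/2}\operatorname{osc}_i\Phi. \tag{21}$$

For $\Phi=n_i^{-1/2}S_i(w_i)$ the right side is $O(\zeta_i^{9/2})$. By (8), this proves the last claim of (a).

#### Reduction to expectations

Let $\Phi_i(w_i)$ denote either $w_i$ or $n_i^{-1/2}(S_i(w_i)-q_i[S_i])\mathbb 1_{\mathcal G_i}$. In both cases $|\Phi_i|\le C\zeta_i$. Consider

$$\Phi=\sum_ic_i\Phi_i\qquad\text{or}\qquad\Phi=n^{-1/2}(2g^tw+w^t\Omega w).$$

The $i$-th oscillation is at most $o_i=C|c_i|\zeta_i$ in the first case, and at most $o_i=Cn^{-1/2}(1+|g_i|)r_i$ in the second. By (8), (21) and the last bound of Lemma 1(a), it suffices to study $\tilde\Pi[\Phi]$.

We first show that its variance tends to zero. Fix $g$ and resample the errors of individual $k$. This changes only $q_k$ and $\Phi_k$. By (9), it changes $\tilde\Pi[\Phi]$ by at most $Co_k+\sum_io_iD_{ik}$. The Efron–Stein inequality gives

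$$\operatorname{Var}(\tilde\Pi[\Phi]\mid g)\le C\sum_io_i^2.$$

Now fix the errors. We have $\nabla_g\tilde\Pi[\Phi]=\tilde\Pi[\nabla_g\Phi]-\operatorname{Cov}_{\tilde\Pi}(\Phi,w)$. Apply (10) to $\Phi$ and to $x^tw$ for unit vectors $x$. This bounds the squared norm of the gradient by $C\max_ir_i^2+C\sum_io_i^2$. The Gaussian Poincaré inequality applies with constant $\omega$. Since $g$ and the errors are independent, we obtain

$$\operatorname{Var}\tilde\Pi[\Phi]\le C\max_ir_i^2+C\,\mathbb E\sum_io_i^2\to0.$$

It remains to compute $\mathbb E\tilde\Pi[\Phi]$.

#### Expansion for one or two coordinates

We use a cavity argument in the sense of Mézard, Parisi and Virasoro (1987). Let $I$ contain one or two indices, and put $\zeta_I=\max_{i\in I}\zeta_i$. Let $\Pi^I$ be the analogue of $\tilde\Pi$ with the coordinates in $I$ deleted. The density of $w_I$ under $\tilde\Pi$, relative to $\prod_{i\in I}q_i$, is proportional to

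$$\exp\big(-g_I^tw_I-\tfrac12w_I^t\Omega_{II}w_I\big)\,\Pi^I\big[\exp(-w_I^t\Omega_{II^c}w_{I^c})\big].$$

The exponent in the last factor is $O(\zeta_I^2)$. The logarithm of that factor is therefore $-w_I^t\Omega_{II^c}\Pi^I[w_{I^c}]+O(\zeta_I^4)$.

Under $\Pi^I$, the conditional density of $w_l$ is proportional to $q_l\exp\{-g_lw_l+O(\zeta_l^2)\}$. So, for every value of $g$,

$$\Pi^I[w_l]=\mu_l-\kappa_lg_l+O\big((1+g_l^2)\zeta_l^3\big). \tag{22}$$

The same formula holds for $\tilde\Pi[w_l]$.

The relative density of $w_I$ is thus proportional to $\exp(-Q_1-Q_2-Q_3-Q_4)$, where

$$Q_1=g_I^tw_I,\qquad Q_2=\tfrac12w_I^t\Omega_{II}w_I+w_I^t\Omega_{II^c}\mu_{I^c},\qquad Q_3=-\sum_{i\in I,\,l\notin I}w_i\Omega_{il}\kappa_lg_l,$$

and $Q_4$ collects the remainders. Write $\mathbb E_g$ for expectation over $g$ alone. By (8) and Minkowski's inequality, $(\mathbb E_g\|Q_l\|_\infty^k)^{1/k}\le C_k\zeta_I^l$ for $l\le4$ and every $k$.

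Let $\Psi(w_I)$ be bounded and free of $g$. Consider its mean under the tilt $\exp(-\sum_lt^lQ_l)$, as a function of $t\in[0,1]$. The fourth derivative of this function is bounded by $C\|\Psi\|_\infty\sum_l\|Q_l\|_\infty^{4/l}$. Its first and third Taylor coefficients at zero are odd in $g$. Its second coefficient is

$$\tfrac12\langle\Psi;Q_1;Q_1\rangle-\langle\Psi;Q_2\rangle,$$

where the brackets denote joint cumulants under $\prod_{i\in I}q_i$. Now $\mathbb E_g[g_ig_k]=\Omega_{ik}$, and

$$\langle\Psi;w_iw_k\rangle=\langle\Psi;w_i;w_k\rangle+\mu_i\langle\Psi;w_k\rangle+\mu_k\langle\Psi;w_i\rangle.$$

The third cumulants cancel, and Taylor's formula gives

$$\mathbb E_g\tilde\Pi[\Psi]=\langle\Psi\rangle-\sum_{i\in I}\langle\Psi;w_i\rangle(\Omega\mu)_i+O(\|\Psi\|_\infty\zeta_I^4). \tag{23}$$

Take $\Psi=\Phi_i$. Its mean $\langle\Phi_i\rangle$ is $\mu_i$ or $0$, and $\langle\Phi_i;w_i\rangle$ is correspondingly $\kappa_i$ or $n_i^{-1/2}\lambda_i\mathbb 1_{\mathcal G_i}$. Independence of the errors across individuals, Lemma 1(b,c) and (8) give $\mathbb E\tilde\Pi[\Phi_i]=O(\zeta_i^{9/2})$. Since $\sum_i|c_i|\zeta_i^{9/2}\to0$, this proves (b).

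#### The quadratic functional

Gaussian integration by parts gives $\mathbb E_g[g^t\tilde\Pi[w]]=-\sum_{i,k}\Omega_{ik}\,\mathbb E_g\operatorname{Cov}_{\tilde\Pi}(w_i,w_k)$. Hence

$$\mathbb E\tilde\Pi[2g^tw+w^t\Omega w]=\sum_{i,k}\Omega_{ik}\,\mathbb E\big\{2\tilde\Pi[w_i]\tilde\Pi[w_k]-\tilde\Pi[w_iw_k]\big\}. \tag{24}$$

Let $I=\{i,k\}$ and

$$\Xi_{ik}=\mu_i\mu_k-\kappa_i\mu_k(\Omega\mu)_i-\kappa_k\mu_i(\Omega\mu)_k.$$

Equation (23) gives the means over $g$ of $\tilde\Pi[w_i]$, $\tilde\Pi[w_k]$ and $\tilde\Pi[w_iw_k]$. Equation (22) gives the covariance of the first two. We obtain

$$\mathbb E_g\big[\tilde\Pi[w_i]\tilde\Pi[w_k]\big]=\Xi_{ik}+\kappa_i\kappa_k\Omega_{ik}+O(\zeta_I^5),$$

$$\mathbb E_g\tilde\Pi[w_iw_k]=\Xi_{ik}+\mathbb 1_{i=k}\{\kappa_i-\kappa_{3,i}(\Omega\mu)_i\}+O(\zeta_I^6).$$

Put $v_i=(\sigma_i^0)^2/(hn_i)$. By Lemma 1(b,c), both $\mathbb E|\kappa_i-v_i|$ and $\mathbb E\mu_i^2-v_i$ are $O(\zeta_i^{5/2})$. Also $\mathbb E|\kappa_{3,i}|=O(\zeta_i^{7/2})$ and $\mathbb E\mu_i=O(\zeta_i^{9/2})$. By independence across individuals and (8),

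$$\mathbb E\Xi_{ik}=\mathbb 1_{i=k}\mathbb E\mu_i^2-2v_iv_k\Omega_{ik}+O(\zeta_I^{9/2}),\qquad\mathbb E[\kappa_i\kappa_k]=v_iv_k+O(\zeta_I^{9/2}).$$

The terms in $v_iv_k$ cancel in (24), which therefore equals

$$\sum_i\Omega_{ii}\,\mathbb E(\mu_i^2-\kappa_i)+O\Big(\sum_i\zeta_i^{9/2}\Big)=\sqrt{2n}\,b_\phi+o(\sqrt n).$$

The last step uses Lemma 1(c), (8) and the Cauchy–Schwarz inequality. This proves (c). □

### Proof of Lemma 3

Write $u_{ij}=U_{ij}^t\delta$. Let $F_i$ and $\hat F_i$ be the true and empirical distribution functions of the errors of individual $i$.

#### The mean

Since $\sum_ju_{ij}=0$,

$$\bar\Delta_i(\delta,w)=\sum_j\int_0^{u_{ij}}\{F_i(w+x)-F_i(w)\}\,dx.$$

The densities $F_i'$ are uniformly Lipschitz, and $F_i'(0)=h/\sigma_i^0$. With (5), this proves (a).

#### The fluctuations

We have $\Delta_i^\circ(\delta,w)=\delta^t\int_0^1\xi_i(t\delta,w)\,dt$, where

$$\xi_i(\delta,w)=\sum_jU_{ij}\big\{\mathbb 1_{\epsilon_{ij}\le w+U_{ij}^t\delta}-F_i(w+U_{ij}^t\delta)\big\}.$$

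Define

$$A_i=\sup_{\delta,w}|\xi_i(\delta,w)|,\qquad A_i'=2\sup_{|\delta|\le R_N,\,|w|\le r_i}|\xi_i(\delta,w)-\xi_i(0,0)|.$$

We use the maximal inequality of Pollard (1990, Sections 4 and 7). Let $\varphi_j(t)$ be independent processes with envelopes $\bar\varphi_j$, and suppose that the set of vectors $(\varphi_j(t))_j$ always has pseudodimension at most $k$. Then

$$\mathbb E\sup_t\Big|\sum_j\{\varphi_j(t)-\mathbb E\varphi_j(t)\}\Big|^2\le C_k\sum_j\mathbb E\bar\varphi_j^2.$$

Our processes are coordinatewise translates and multiples of half-space indicators in $(\delta,w)$. Their pseudodimension is therefore bounded in terms of $p$.

Let $t_N=\max_ir_i+4R_N\max_{i,j}|U_{ij}|$, which tends to zero. The envelopes for $A_i$ are $|U_{ij}|$, and those for $A_i'/2$ are $|U_{ij}|\mathbb 1_{|\epsilon_{ij}|\le t_N}$. Hence $\mathbb E\sum_iA_i^2\le C$ and $\mathbb E\sum_i(A_i')^2\le Ct_N$. This proves (b).

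#### The permutation argument

Let $\mathcal S$ be the $\sigma$-field generated by $\nu$ and by the order statistics of the errors of each individual. The event $\mathcal E$, the vector $a^\dagger$ and the measure $\Pi^\dagger$ are $\mathcal S$-measurable. Given $\mathcal S$, the errors are assigned to the indices $j$ by independent uniform permutations. A related exact centering of the fixed-effects slope score is noted by Chiang and Wu (2026, Corollary 3.3).

We work on $\mathcal E$ and study the convex function

$$\begin{aligned}\mathcal D(\delta)&=\sum_ia_i^\dagger\Big\{\Pi^\dagger[\Delta_i]+\sum_ju_{ij}\psi(\epsilon_{ij})\Big\}\\&=\sum_{i,j}a_i^\dagger\int_0^{u_{ij}}\Pi^\dagger\big[\mathbb 1_{\epsilon_{ij}\le w_i+x}-\mathbb 1_{\epsilon_{ij}<0}\big]dx\end{aligned}$$

for $|\delta|\le4R_N$. Put $\Psi_i(x)=\Pi^\dagger[\hat F_i(w_i+x)]$. Since $\sum_ju_{ij}=0$,

$$\mathbb E[\mathcal D(\delta)\mid\mathcal S]=\sum_{i,j}a_i^\dagger\int_0^{u_{ij}}\{\Psi_i(x)-\Psi_i(0)\}\,dx.$$

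The function $\Psi_i$ is absolutely continuous. By Lemma 2(a), almost everywhere,

$$\Psi_i'(x)=(1+o(1))\int q_i(y-x)\,d\hat F_i(y).$$

The upper level sets of $q_i$ are intervals of length at most $2r_i$, and $\sup q_i\le C\sqrt{n_i}$. Integrating (7) over the levels shows that replacing $\hat F_i$ by $F_i$ costs $O(L_in_i^{-1/4})$. Thus $\Psi_i'(x)=h/\sigma_i^0+o(1)$ uniformly for $|x|\le t_N$, and

$$\mathbb E[\mathcal D(\delta)\mid\mathcal S]=\tfrac12\delta^tW\delta+o(1)|\delta|^2.$$

For a uniform permutation $\varpi$ of $m$ elements, $\operatorname{Var}\sum_jx_{j,\varpi(j)}\le(m-1)^{-1}\sum_{j,l}x_{jl}^2$ (Hoeffding (1951)). The $(i,j)$ term of $\mathcal D$ is bounded by $C|u_{ij}|\mathbb 1_{|\epsilon_{ij}|\le t_N}$. By (7), the proportion of such errors tends to zero uniformly in $i$. Hence

$$\operatorname{Var}(\mathcal D(\delta)\mid\mathcal S)=o(1)|\delta|^2.$$

Fix $x$ with $|x|\le2$. Apply Chebyshev's inequality at each integer $l\ge0$ with $2^l\le2R_N$. The resulting probabilities sum to $o(1)\sum_l4^{-l}$, so

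$$\max_l\big|4^{-l}\mathcal D(2^lx)-\tfrac12x^tWx\big|=o_P(1).$$

We now use the deterministic step in the convexity lemma of Pollard (1991). A convex function that is close to $\frac12x^tWx$ on a sufficiently fine finite grid in the ball of radius $2$ is uniformly close to it on the unit ball. The grid can be chosen independently of $W$, because $0\preceq W\preceq I_p$. The last display therefore holds uniformly for $|x|\le1$.

Every $\delta$ with $|\delta|\le R_N$ can be written as $2^lx$ with $|x|\le1$, $2^l\le2R_N$ and $4^l\le4(1+|\delta|^2)$. Thus

$$\mathcal D(\delta)=\tfrac12\delta^tW\delta+o_P(1)(1+|\delta|^2).$$

Finally, the vector $\sum_{i,j}(a_i^\dagger-1/\sigma_i^0)U_{ij}\psi(\epsilon_{ij})$ has conditional mean zero given $\mathcal S$. Its conditional variance tends to zero by the same permutation bound and Lemma 2(a). This proves (c). □

### Proof of Lemma 4

The lower bound is immediate. For the upper bound, we work on $\mathcal E$ and put

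$$x_i=\sum_j(U_{ij}^t\delta)^2+|z_i^t\delta|.$$

By (5), $\max_ix_i/n_i\to0$ and $\sum_ix_i^2/n_i=o(1)|\delta|^2$.

For $I\subset\{1,\dots,n\}$, let $\mathcal B_I$ be the set of $w$ such that $|w_i|>r_i$ exactly when $i\in I$. Take $w\in\mathcal B_I$. Let $w'\in\mathcal B$ agree with $w$ outside $I$ and satisfy $|w_i'|\le1/n_i$ for $i\in I$. Then $|H_i(w_i')|\le1$ for $i\in I$. Convexity gives

$$\tfrac12w^t\Omega w\ge\tfrac12(w')^t\Omega w'+(w-w')^t\Omega w',$$

and the entries of $\Omega w'$ are bounded. By (6) and Lemma 3(a,b),

$$\pi_\theta(w)\le\pi_\theta(w')\prod_{i\in I}C\exp\big\{-a_iH_i(w_i)+C(L_i+x_i)|w_i|+CA_i|\delta|\big\}.$$

Averaging over $w_I'$ and integrating over $w$ gives $\int_{\mathcal B_I}\pi_\theta\le\big(\prod_{i\in I}y_i\big)\int_{\mathcal B}\pi_\theta$, where

$$y_i=Cn_ie^{CA_i|\delta|}\int_{|w|>r_i}\exp\{-a_iH_i(w)+C(L_i+x_i)|w|\}\,dw.$$

On the range of integration, $H_i(w)\ge cn_i\min(w^2,|w|)$. Since $L_i+x_i=o(n_i)$, half of $a_iH_i$ absorbs the linear term at a cost of at most $C(L_i+x_i)^2/n_i$. The other half contributes an integral that is $O(e^{-cL_i^2})$. Applying Young's inequality to $A_i|\delta|$ and reducing $c$, we obtain

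$$y_i\le\exp\big\{-cL_i^2+Cx_i^2/n_i+CA_i^2|\delta|^2/L_i^2\big\}.$$

We sum over $I$ and use $\log(1+e^{-s+t})\le e^{-s}+t$ for $t\ge0$. This gives

$$\ell(\theta)-\ell_{\mathcal B}(\theta)\le\sum_i\log(1+y_i)\le\sum_ie^{-cL_i^2}+C\sum_i\frac{x_i^2}{n_i}+C|\delta|^2\sum_i\frac{A_i^2}{L_i^2}.$$

The first sum tends to zero by (A1). The other two terms are $o_P(1)|\delta|^2$. □
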